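\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A Short Convergence Proof for Federated Learning\\ on Time-Evolving Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Continual Federated Learning (CFL), each client trains on its current objective together with approximations of its earlier ones. Guo, Lin and Tang gave convergence rates for CFL on strongly convex, general convex and non-convex problems. However, their proof unrolls a drift recursion twice, imports several auxiliary lemmas, and treats the non-convex case by a separate argument.

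In this work, we derive all three rates from one inequality for a single round. Its proof takes less than a page and has no drift recursion. One summation then gives both convex rates, and another gives the non-convex rate. The argument also establishes the error floor that the original proof asserts. We make explicit the conditioning, logarithms and floors that the original statement leaves implicit, and we show by examples why they are needed.
\end{abstract}

\section{Introduction}

Federated Learning (FL) trains a shared model on data that stay with the clients. In FedAvg \citep{mcmahan}, each chosen client takes several stochastic gradient steps, and the server averages the results. When local data change over time, the updates are perturbed both by differences between clients (\emph{client drift}, of size $G$) and by changes within a client (\emph{time drift}, of size $D$).

\citet{guo} proposed that clients also train on approximations of their past objectives. If these have gradient error at most $R$, their main result (Theorem 4.1 there) replaces the variance $G^2+D^2$ in the rate of FedAvg by
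\[
G^2+\frac{D^2R^2}{R^2+D^2},
\]
at the price of an error floor.

However, the proof is long. In the convex cases, it combines a perturbed strong convexity lemma, a recursion over local steps, a constrained minimization over the weights, and two lemmas on numerical sequences. In the non-convex case, it derives a new progress inequality and repeats the recursion. It also bounds the distance of the iterates from the optimum by the initial distance, without justification.

Most of these steps can be removed. The potentials $\frac12\norm{\omega-\omega^*}^2$ and $(f(\omega)-f_*)/L$ are both $1$-smooth, and a local gradient satisfies the same alignment inequality with either of them. A round therefore needs to be analyzed only once, and that analysis has a single unknown: the mean square of a randomly chosen local gradient.

The contributions of this paper are as follows.
\begin{itemize}
\item We prove one progress inequality that covers all three cases (Lemma~\ref{lem:step}). We import no result from the FL literature.
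\item We obtain both convex rates from one weighted sum with one explicit step size. The sum yields the floor claimed by \citet{guo}, and needs no bound on the iterates.
\item We obtain the non-convex rate in a few more lines, without the smallness condition on the smoothness and drift constants that the original proof requires.
\end{itemize}

\section{Related Work}

\subsection{Federated Learning}
The analysis of \citet{guo} follows that of FedAvg by \citet{scaffold}, which pairs a progress lemma with a drift lemma. \citet[Section 6.1]{guide} give a short proof of this type for convex objectives with unbiased gradients. \citet{abc} treat non-convex objectives under a more general noise condition.

We borrow three devices from this literature. Our inequality \eqref{eq:three} is the case $\mu=0$ of the perturbed strong convexity lemma of \citet{scaffold}, up to a constant. Bounding an average over local steps in terms of itself, instead of unrolling a recursion, appears in \citet{fedexp}. Using strong convexity only for the global objective appears, for example, in \citet{dai}.

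\subsection{Biased Stochastic Approximation}
Analyzing an iteration through its alignment with a smooth potential goes back to \citet{polyak}. \citet{karimi} and \citet{dieuleveut} give non-asymptotic versions with bias, and the latter apply theirs to both convex and non-convex problems. \citet{ajalloeian} study the error floor of biased SGD. Exponential averaging weights are standard \citep{stich}, as is letting the potential grow by a factor $1+\cO(1/T)$ per step \citep{khaled}. Our contribution is to combine these ideas so that the local steps, the bias and the time drift are each handled once.

\subsection{Continual Federated Learning}
\citet{marfoq} analyze FL on data streams, and \citet{keshri} analyze a replay method with aggregated gradients. Their algorithms and guarantees differ from those considered here. We know of no proof of the theorem of \citet{guo} other than the original.

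\section{Continual Federated Learning Framework}

\subsection{Formulation}
The goal is to minimize $f:\mathbb{R}^d\to\mathbb{R}$, with $f_*=\inf f>-\infty$, from a fixed initial point $\omega_1$. In round $t$ the server chooses $N$ clients, which we number $i=1,\dots,N$. Client $i$ has a current objective $f_{t,i}$ and past objectives $f_{\tau,i}$, $\tau<t$. It can access the past objectives only through approximations $\tilde f_{\tau,i}$.

\subsection{Approximation of CFL}
We study Algorithm 1 of \citet{guo} with global learning rate $\eta_g=1$, as in their theorem. Each client starts from $\omega_{t,i,0}=\omega_t$ and, for $k=0,\dots,K-1$, computes
\begin{equation}\label{eq:alg}
\begin{aligned}
u_{i,k}&=p_t\nabla f_{t,i}(\omega_{t,i,k})+\sum_{\tau<t}p_\tau\nabla\tilde f_{\tau,i}(\omega_{t,i,k}),\\
\omega_{t,i,k+1}&=\omega_{t,i,k}-\eta_l\,(u_{i,k}+\nu_{i,k}),
\end{aligned}
\end{equation}
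where $\nu_{i,k}$ is the stochastic gradient noise. The server sets $\omega_{t+1}=\frac1N\sum_i\omega_{t,i,K}$. We write $\eta=K\eta_l$. The weights in round $t$ are
\begin{equation}\label{eq:weights}
p_\tau=\frac{D^2}{tD^2+(t-1)R^2}\quad(\tau<t),\qquad
p_t=\frac{(t-1)R^2+D^2}{tD^2+(t-1)R^2},
\end{equation}
with $D$ and $R$ as below. If $D=0$, we take $p_t=1$ and all other weights zero.

\subsection{Assumptions}

\begin{assumption}[Smoothness and convexity]\label{as:smooth}
Every $\nabla f_{\tau,i}$ is $L$-Lipschitz. In the convex cases, every $f_{\tau,i}$ is also $\mu$-convex for some $\mu\ge0$, and $f$ has a minimizer $\omega^*$.
\end{assumption}

\begin{assumption}[Bounded noise]\label{as:noise}
Given $\omega_t$, the noises $\nu_{i,k}$ of round $t$ are centered and pairwise uncorrelated, and $\E\norm{\nu_{i,k}}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded drift]\label{as:drift}
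Given $\omega_t$, each objective $f_{\tau,i}$ ($\tau\le t$) of a chosen client has mean $f$, and
\[
\nabla f(\omega_t)=\nabla f_{\tau,i}(\omega_t)+\delta_i+\xi_{\tau,i},
\]
where $\delta_i,\xi_{1,i},\dots,\xi_{t,i}$ are centered and pairwise uncorrelated. Moreover,
\[
\E\norm{\delta_i}^2\le G^2+B^2\,\E\norm{\nabla f(\omega_t)}^2,\qquad
\E\norm{\xi_{\tau,i}}^2\le D^2+A^2\,\E\norm{\nabla f(\omega_t)}^2 .
\]
\end{assumption}

\begin{assumption}[Bounded information loss]\label{as:loss}
$\norm{\nabla f_{\tau,i}(\omega)-\nabla\tilde f_{\tau,i}(\omega)}\le R$ for all $\omega$.
\end{assumption}

These are the four assumptions of \citet{guo}, together with their conventions that $f=\E f_{\tau,i}$ and that distinct noise terms are independent. They write the conditioning as $\E[\,\cdot\mid\omega]$ and apply it at every local iterate. We need it only at the server iterate. The centering holds, for instance, when each round draws fresh clients from a population, each with its own history. Example~\ref{ex:cond} shows that the conditioning cannot be dropped.

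\section{Theoretical Results}

Let $\rho=R^2/(R^2+D^2)$, with $\rho=1$ if $D=0$. Put
\begin{equation}\label{eq:const}
b=(1-\rho)R,\qquad c_O=1+A^2+B^2,\qquad c_A=G^2+D^2\rho=G^2+D^2\rho^2+b^2 .
\end{equation}
The last equality holds because $(1-\rho)R^2=\rho D^2$. We also write
\[
V_t=c_A+\frac{2D^2}{t},\qquad
\bar V=\frac1T\sum_{t=1}^TV_t\le c_A+\frac{2D^2\ln(\e T)}{T},
\]
as well as $f_0=f(\omega_1)$ and $\cH=\norm{\omega_1-\omega^*}^2$. In the convex cases we exclude the trivial case $\cH=0$.

\subsection{Convergence Rate of CFL Methods}

\begin{theorem}[Convergence rate of CFL methods]\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:loss} hold, and run \eqref{eq:alg} with the weights \eqref{eq:weights}.

\emph{(i) Strongly convex and general convex functions.} For $\epsilon>0$, put
\[
\varphi=2b\sqrt{\cH},\qquad
\Lambda=\begin{cases}
\dfrac{16}{\mu}\ln\Bigl(1+\dfrac{\mu\cH}{4(\epsilon+\varphi)}\Bigr),&\mu>0,\\[2ex]
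\dfrac{4\cH}{\epsilon+\varphi},&\mu=0,
\end{cases}
\qquad z=\frac{\Lambda D^2}{\epsilon}.
\]
If $\eta=\Lambda/T$ and
\begin{equation}\label{eq:T}
T\ge90\,\Lambda\Bigl(Lc_O+\frac{\sigma^2}{NK\epsilon}+\frac{c_A}{\epsilon}+\sqrt{\frac{L\sigma^2}{K\epsilon}}\Bigr)+90\sqrt{z\ln(\e+z)},
\end{equation}
then, with $q_t=\exp(\mu\eta t/16-t/T)$ and $Q=\sum_{t=1}^Tq_t$,
\[
\frac1Q\sum_{t=1}^Tq_t\,\E[f(\omega_t)-f_*]\le\epsilon+\varphi .
\]
In particular, the average $Q^{-1}\sum_tq_t\omega_t$ has expected error at most $\epsilon+\varphi$, and so does $\omega_t$ for some deterministic $t\le T$.

\emph{(ii) Non-convex functions.} If $\eta=\frac{\sqrt{KN}}{\sqrt T L}\le\frac1{8Lc_O}$, then
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla f(\omega_t)}^2\le\frac{8\bigl(L(f_0-f_*)+\sigma^2\bigr)}{\sqrt{NKT}}+\psi,
\qquad
\psi=32b^2+40L\eta\bar V+\frac{16L^2\eta^2\sigma^2}{K}.
\]
In particular, the left side is at most $\epsilon+\psi$ once
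\begin{equation}\label{eq:Tnc}
T\ge\frac{64\bigl(L(f_0-f_*)+\sigma^2\bigr)^2}{NK\epsilon^2}.
\end{equation}
\end{theorem}

The complete proof is in Appendices \ref{app:tech} and \ref{app:proof}. The next two remarks match the statement with Theorem 4.1 of \citet{guo} and with its full version, their Theorem B.5. Their cap on the step size is $\eta\le(\sqrt{3+4c_O}-\sqrt{4c_O})/(6L\sqrt{c_O})$, a number between $1/(10Lc_O)$ and $1/(8Lc_O)$. Hence the step size in (i) obeys their cap, and (ii) applies whenever their cap holds.

\begin{remark}[Convex rates]
We have $\Lambda=\tilde\cO(1/\mu)$ for $\mu>0$, and $\Lambda\le4\cH/\epsilon$ always. The first three terms of \eqref{eq:T} therefore give the two rates of their Theorem 4.1:
\begin{align*}
\mu>0:&\quad\tilde\cO\Bigl(\frac{Lc_O}{\mu}+\frac{\sigma^2}{\mu NK\epsilon}+\frac1{\mu\epsilon}\Bigl(G^2+\frac{D^2R^2}{R^2+D^2}\Bigr)\Bigr),\\
\mu=0:&\quad\cO\Bigl(\frac{Lc_O\cH}{\epsilon}+\frac{\sigma^2\cH}{NK\epsilon^2}+\frac{\cH}{\epsilon^2}\Bigl(G^2+\frac{D^2R^2}{R^2+D^2}\Bigr)\Bigr).
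\end{align*}
The other two terms are of lower order and are covered by their Theorem B.5. For the last one, note that $D^2\le c_B+2c_A$, where $c_B=D^2(1-\rho)^2$ is their constant. Their floor is an average of the numbers $2(1-p_t)R\sqrt{\cH}$, which tend to our $\varphi$.

Their $\cO(\cdot)$ omits the factor $L$ when $\mu=0$. It also omits the two logarithms in \eqref{eq:T}. Both arise in their proof too, from an exponentially decaying term and from a harmonic sum.
\end{remark}

\begin{remark}[Non-convex rate]\label{rem:nc}
Their bound is
\[
T=\cO\Bigl(\frac{L^2(f_0-f_*)^2}{NKc_m^2\epsilon^2}+\frac1{\epsilon^2}\Bigl(\frac{\sqrt{KN}\rho^2}{L}+\frac{\sigma^2}{\sqrt{NK}}\Bigr)^2\Bigr),
\]
where $c_m\le\frac12$ is a descent coefficient that is positive only for small $L$, $A$ and $B$. The bound \eqref{eq:Tnc} is no larger, and needs no such restriction.

The floor in their proof (Appendix B.5 there) is derived under the extra condition $8\eta^2\le1$. It is at least the average over $t$ of
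\[
\frac{S_t}2+\frac{L^2\sigma^2}{4K},\qquad\text{where}\quad S_t=G^2+D^2\sum_\tau p_\tau^2+(1-p_t)R^2 .
\]
We have $\sum_\tau p_\tau^2\ge\max\{\rho^2,1/t\}$ and $b^2\le D^2$, and also $b^2\le2(1-p_t)R^2$ for $t\ge2$. So $V_t\le4S_t$. Under their condition, $\psi\le37\bar V+2L^2\sigma^2/K$, which is thus at most an absolute constant times their floor.

Unlike their floor, $\psi$ tends to $32b^2$ as $T\to\infty$. Indeed, \eqref{eq:const} gives
\[
\psi\le37b^2+40\sqrt{\frac{KN}{T}}\Bigl(G^2+D^2\rho^2+\frac{2D^2\ln(\e T)}T\Bigr)+\frac{16N\sigma^2}{T}.
\]
Keeping only the terms of order $\epsilon^{-2}$, accuracy $\epsilon+37b^2$ is therefore reached in
\[
\cO\Bigl(\frac{L^2(f_0-f_*)^2}{NK\epsilon^2}+\frac1{\epsilon^2}\Bigl(\sqrt{KN}\,(G^2+D^2\rho^2)+\frac{\sigma^2}{\sqrt{NK}}\Bigr)^2\Bigr)
\]
rounds. Here the floor comes from the information loss alone.
\end{remark}

\subsection{Convergence Rate of FedAvg under Time-evolving Scenarios}
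FedAvg is \eqref{eq:alg} with $p_t=1$. The proof applies to it unchanged with $\rho=1$, $b=0$ and $c_A=G^2+D^2$, and it then uses Assumption~\ref{as:drift} only for $\tau=t$. So Theorem~\ref{thm:main} holds for FedAvg with these constants, and with $\varphi=0$.

\subsection{Discussion: The Form of the Statement}
The original theorem would be false if read without the conditioning, the logarithm in $\Lambda$, or the non-convex floor. In the following examples, $f(\omega)=\omega^2/2$ on $\mathbb{R}$, $N=K=L=\mu=D=1$, $\sigma=A=B=0$, and $0<\eta\le\frac18$.

\begin{example}[Conditioning]\label{ex:cond}
Let $G=R=0$ and $\omega_1=1$. Let one client return in every round, with objectives $f(\omega)-\xi_\tau\omega$ for independent random signs $\xi_\tau$. The drifts are centered at every fixed point, but not given $\omega_t$. We have $\omega_{t+1}=(1-\eta)\omega_t+\frac\eta t\sum_{\tau\le t}\xi_\tau$. So any average $\bar\omega$ of $\omega_1,\dots,\omega_T$ with fixed weights is a convex combination of the orthonormal variables $1,\xi_1,\dots,\xi_{T-1}$. Hence $\E f(\bar\omega)\ge1/(2T)$, and $\Omega(1/\epsilon)$ rounds are needed. Since $c_A=\varphi=0$, the claimed rate would be $\tilde\cO(\epsilon^{-1/2})$.
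\end{example}

\begin{example}[Logarithm]\label{ex:log}
Let $R=0$. In each round draw a fresh client, all of whose objectives equal $f(\omega)-\delta\omega$, where $\delta=\pm G$ with equal probability. Then
\[
\E\,\omega_{t+1}^2=(1-\eta)^{2t}\omega_1^2+\bigl(1-(1-\eta)^{2t}\bigr)\frac{\eta G^2}{2-\eta}.
\]
If $\omega_1=1$, then $\E f(\omega_{t+1})\le\epsilon\le\frac14$ forces $(1-\eta)^{2t}\le2\epsilon$ and $\eta G^2\le4\epsilon$. So the iterates need $\Omega\bigl((1+G^2/\epsilon)\ln(1/\epsilon)\bigr)$ rounds.
\end{example}

\begin{example}[Non-convex floor]
Take $\omega_1=0$ and $\eta=T^{-1/2}$ in Example~\ref{ex:log}. Then $f_0=f_*$, but $\E|\nabla f(\omega_t)|^2\ge G^2/T$ for $t\ge2$. So $G$ must appear in the floor or in the rate, and Remark~\ref{rem:nc} gives both versions.

Next let $R>0$, $f_{\tau,i}=f$, $\nabla\tilde f_{\tau,i}=\nabla f-R$ and $\omega_1=b$. Then $\omega_{t+1}=(1-\eta)\omega_t+\eta(1-p_t)R$, and $(1-p_t)R\ge b/2$ for $t\ge2$. So $\omega_t\ge b/2$ for all $t$, and a floor of order $b^2$ is unavoidable.
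\end{example}

\section{Conclusion and Future Work}
The three convergence rates of CFL follow from one inequality, applied to two potentials. The gain over FedAvg enters only through the sum of the squared weights.

It would be useful to have an equally short analysis for clients whose stored data have already influenced the model. By Example~\ref{ex:cond}, the rates in that setting must contain an additional statistical term.

\begin{thebibliography}{99}

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian}
A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Dai and Yan(2026)]{dai}
S. Dai and M. Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.

\bibitem[Dieuleveut et~al.(2023)]{dieuleveut}
A. Dieuleveut, G. Fort, E. Moulines, and H.-T. Wai. Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147, 2023.

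\bibitem[Guo et~al.(2021)]{guo}
Y. Guo, T. Lin, and X. Tang. Towards federated learning on time-evolving heterogeneous data. arXiv:2112.13246, 2021.

\bibitem[Jhunjhunwala et~al.(2023)]{fedexp}
D. Jhunjhunwala, S. Wang, and G. Joshi. FedExP: Speeding up federated averaging via extrapolation. \emph{ICLR}, 2023. arXiv:2301.09604.

\bibitem[Karimi et~al.(2019)]{karimi}
B. Karimi, B. Miasojedow, E. Moulines, and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. \emph{COLT}, 2019. arXiv:1902.00629.

\bibitem[Karimireddy et~al.(2020)]{scaffold}
S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020. arXiv:1910.06378.

\bibitem[Keshri et~al.(2024)]{keshri}
S. K. Keshri, N. Shah, and R. Prasad. On the convergence of continual federated learning using incrementally aggregated gradients. arXiv:2411.07959, 2024.

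\bibitem[Khaled and Richt\'arik(2023)]{khaled}
A. Khaled and P. Richt\'arik. Better theory for SGD in the nonconvex world. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Marfoq et~al.(2023)]{marfoq}
O. Marfoq, G. Neglia, L. Kameni, and R. Vidal. Federated learning for data streams. arXiv:2301.01542, 2023.

\bibitem[McMahan et~al.(2017)]{mcmahan}
H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.

\bibitem[Polyak and Tsypkin(1973)]{polyak}
B. T. Polyak and Ya. Z. Tsypkin. Pseudogradient adaptation and training algorithms. \emph{Automation and Remote Control}, 34, 1973.

\bibitem[Stich(2019)]{stich}
S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

\bibitem[Wang et~al.(2021)]{guide}
J. Wang, Z. Charles, Z. Xu, G. Joshi, H. B. McMahan, et al. A field guide to federated optimization. arXiv:2107.06917, 2021.

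\bibitem[Wang et~al.(2026)]{abc}
Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

\end{thebibliography}

\appendix

\section{Techniques}\label{app:tech}
If $\nabla h$ is $L$-Lipschitz, integration along a segment gives
\begin{equation}\label{eq:smooth}
h(x)\le h(y)+\ip{\nabla h(y)}{x-y}+\tfrac L2\norm{x-y}^2 .
\end{equation}
As the mean of the local objectives, $f$ inherits their smoothness and convexity. Taking $h=f$ and $x=y-\nabla f(y)/L$ gives
\begin{equation}\label{eq:self}
\norm{\nabla f(y)}^2\le2L\,(f(y)-f_*).
\end{equation}
We also use Chebyshev's sum inequality: if $s_t$ is nondecreasing and $W_t$ is nonincreasing, then $\sum_{t=1}^Ts_tW_t\le\frac1T\sum_{t=1}^Ts_t\sum_{t=1}^TW_t$.

\section{Convergence Rate of CFL}\label{app:proof}

\subsection{Bounded Gradient Noise of CFL}
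In round $t$, let $F_i=\sum_{\tau\le t}p_\tau f_{\tau,i}$. The weights are nonnegative and sum to one. So $F_i$ is $L$-smooth, has mean $f$ given $\omega_t$, and is convex in the convex cases.

\begin{lemma}\label{lem:noise}
We have $\norm{u_{i,k}-\nabla F_i(\omega_{t,i,k})}\le b$ and
\[
\E\norm{\nabla F_i(\omega_t)}^2+b^2\le c_O\,\E\norm{\nabla f(\omega_t)}^2+V_t .
\]
\end{lemma}

\begin{proof}
Each past weight equals $a=(1-\rho)/(t-\rho)\le1/t$, read as $0$ if $\rho=1$. Hence $p_t=\rho+(1-\rho)a$ lies in $[\rho,\rho+a]$. By Assumption~\ref{as:loss}, the first norm is at most $(1-p_t)R\le b$. Next,
\[
\sum_\tau p_\tau^2=p_t^2+(1-p_t)a\le\rho p_t+a\le\rho^2+\frac2t ,
\]
and also $\sum_\tau p_\tau^2\le1$. The terms of $\nabla F_i(\omega_t)=\nabla f(\omega_t)-\delta_i-\sum_\tau p_\tau\xi_{\tau,i}$ are orthogonal in mean square by Assumption~\ref{as:drift}. Adding their second moments and using \eqref{eq:const} gives the second claim.
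\end{proof}

\subsection{One Step Progress}
Define a potential $\Phi$ and a gap $\cE$ as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
&$\Phi(\omega)$&$\cE(\omega)$\\
\midrule
Convex ($\mu\ge0$)&$\frac12\norm{\omega-\omega^*}^2$&$f(\omega)-f_*$\\[.5ex]
Non-convex&$(f(\omega)-f_*)/L$&$\norm{\nabla f(\omega)}^2/(2L)$\\
\bottomrule
\end{tabular}
\end{center}
In both rows, $\Phi\ge0$, $\nabla\Phi$ is $1$-Lipschitz, and $\norm{\nabla f}^2\le2L\cE$ (by \eqref{eq:self} in the first row). Write $\Phi_t=\E\,\Phi(\omega_t)$ and $\cE_t=\E\,\cE(\omega_t)$.

\begin{lemma}[One step progress]\label{lem:step}
If $L\eta\le\frac18$, then
\[
\Phi_{t+1}\le\Phi_t-(1-5Lc_O\eta)\,\eta\,\cE_t+\eta b\,\E\norm{\nabla\Phi(\omega_t)}+\eta^2W_t,
\qquad
W_t=5V_t+\frac{\sigma^2}{NK}+\frac{2L\eta\sigma^2}{K}.
\]
\end{lemma}

\begin{proof}
Draw $(i,k)$ uniformly from $\{1,\dots,N\}\times\{0,\dots,K-1\}$, independently of everything else. Put
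\[
x=\omega_t,\qquad y=\omega_{t,i,k},\qquad F=F_i,\qquad u=u_{i,k},\qquad U=\E\norm u^2 .
\]
By Lemma~\ref{lem:noise} and smoothness,
\begin{equation}\label{eq:u}
\norm u\le\norm{\nabla F(x)}+b+L\norm{y-x}.
\end{equation}
In particular, each step preserves square integrability, so $U<\infty$.

\emph{Movement.} The displacement $\omega_{t+1}-x$ is $-\eta$ times the average of the $NK$ vectors $u_{i,k}+\nu_{i,k}$. For fixed $i$ and $k$, Cauchy--Schwarz and Assumption~\ref{as:noise} give
\[
\E\norm{\omega_{t,i,k}-x}^2\le2\eta_l^2k\Bigl(\sum_{j<K}\E\norm{u_{i,j}}^2+\sigma^2\Bigr),
\]
and the mean of $k$ is less than $K/2$. Therefore
\begin{equation}\label{eq:move}
\tfrac12\E\norm{\omega_{t+1}-x}^2\le\eta^2\Bigl(U+\frac{\sigma^2}{NK}\Bigr),
\qquad
\E\norm{y-x}^2\le\eta^2\Bigl(U+\frac{\sigma^2}{K}\Bigr).
\end{equation}

\emph{Alignment.} We claim that, for both potentials,
\begin{equation}\label{eq:align}
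\E\ip{\nabla F(y)}{\nabla\Phi(x)}\ge\cE_t-\tfrac L2\,\E\norm{y-x}^2 .
\end{equation}
In the convex case, convexity between $y$ and $\omega^*$, and \eqref{eq:smooth} between $y$ and $x$, give
\begin{equation}\label{eq:three}
\ip{\nabla F(y)}{x-\omega^*}\ge F(x)-F(\omega^*)-\tfrac L2\norm{y-x}^2 .
\end{equation}
In the non-convex case, $\norm{\nabla F(y)-\nabla F(x)}\le L\norm{y-x}$ and Young's inequality give
\[
\tfrac1L\ip{\nabla F(y)}{\nabla f(x)}\ge\tfrac1L\ip{\nabla F(x)}{\nabla f(x)}-\tfrac1{2L}\norm{\nabla f(x)}^2-\tfrac L2\norm{y-x}^2 .
\]
Since $F$ has mean $f$ given $x$, taking expectations proves \eqref{eq:align} in each case.

\emph{Progress.} Apply \eqref{eq:smooth} to $\Phi$, with constant $1$. The noise is centered given $x$, and $\norm{u-\nabla F(y)}\le b$. So \eqref{eq:move} and \eqref{eq:align} yield
\begin{align}
\Phi_{t+1}&\le\Phi_t-\eta\,\E\ip{u}{\nabla\Phi(x)}+\tfrac12\E\norm{\omega_{t+1}-x}^2\notag\\
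&\le\Phi_t-\eta\,\cE_t+\eta b\,\E\norm{\nabla\Phi(x)}
+\eta^2\Bigl[\Bigl(1+\frac{L\eta}2\Bigr)U+\frac{\sigma^2}{NK}+\frac{L\eta\sigma^2}{2K}\Bigr].\label{eq:prog}
\end{align}
It remains to bound $U$. Square \eqref{eq:u}, and use Lemma~\ref{lem:noise}, $\norm{\nabla f}^2\le2L\cE$ and \eqref{eq:move}:
\[
U\le2\,\E\norm{\nabla F(x)}^2+4b^2+4L^2\,\E\norm{y-x}^2
\le4(Lc_O\cE_t+V_t)+\frac U{16}+\frac{L\eta\sigma^2}{2K}.
\]
Hence
\[
\Bigl(1+\frac{L\eta}2\Bigr)U\le\frac54\cdot\frac{15}{16}\,U\le5(Lc_O\cE_t+V_t)+\frac{L\eta\sigma^2}{K}.
\]
Substituting into \eqref{eq:prog} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for the Convex Setting}
Write $\bar W=\frac1T\sum_{t=1}^TW_t$. By \eqref{eq:T}, $5Lc_O\eta\le\frac1{16}$. By $\mu$-convexity, $\cE_t\ge\mu\Phi_t$. By Young's inequality and $\eta T=\Lambda$,
\[
\eta b\,\E\norm{\omega_t-\omega^*}\le\frac{\Phi_t}T+\frac{\eta\Lambda b^2}2 .
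\]
So Lemma~\ref{lem:step} gives
\[
\frac78\,\eta\,\cE_t\le\Bigl(1+\frac1T-\frac{\mu\eta}{16}\Bigr)\Phi_t-\Phi_{t+1}+\frac{\eta\Lambda b^2}2+\eta^2W_t .
\]
Since $1+s\le\e^s$, the coefficient of $\Phi_t$ is at most $q_{t-1}/q_t$. Multiply by $q_t/(\eta Q)$ and sum over $t$. The potentials telescope, with $q_0\Phi_1=\cH/2$, and we get
\begin{equation}\label{eq:sum}
\frac78\cdot\frac1Q\sum_{t=1}^Tq_t\cE_t\le\frac{\cH}{2\eta Q}+\frac{\Lambda b^2}2+\frac\eta Q\sum_{t=1}^Tq_tW_t .
\end{equation}

We bound the three terms on the right. Let $s_t=\e^{\mu\eta t/16}$, so that $s_t/3\le q_t\le s_t$. The definition of $\Lambda$ gives
\[
\Lambda\le\int_0^\Lambda\e^{\mu s/16}\,ds=\frac{4\cH}{\epsilon+\varphi}\le\eta\sum_{t=1}^Ts_t\le3\eta Q .
\]
Thus the first term is at most $\frac38(\epsilon+\varphi)$. The second is at most $2\cH b^2/(\epsilon+\varphi)\le\varphi/2$. By Chebyshev's sum inequality, the third is at most
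\[
3\eta\bar W\le3\Bigl[\frac\Lambda T\Bigl(5c_A+\frac{\sigma^2}{NK}\Bigr)+\frac{2L\Lambda^2\sigma^2}{KT^2}+\frac{10\,\epsilon z\ln(\e T)}{T^2}\Bigr]\le\frac\epsilon2 ,
\]
because \eqref{eq:T} makes each summand in the bracket at most $\epsilon/18$. For the last summand this means $180z\ln(\e T)\le T^2$. If $T\ge180z$, that follows from $\ln(\e T)\le T$. Otherwise $\ln(\e T)\le8\ln(\e+z)$, and it follows from \eqref{eq:T}.

The right side of \eqref{eq:sum} is therefore at most $\frac78(\epsilon+\varphi)$, which proves (i). The claim about the averaged iterate follows from Jensen's inequality. \qed

\subsection{Proof of Theorem \ref{thm:main} for the Non-convex Setting}
Let $g_t=\E\norm{\nabla f(\omega_t)}^2=2L\cE_t$. Now $1-5Lc_O\eta\ge\frac38$ and $b\,\E\norm{\nabla f(\omega_t)}\le g_t/16+4b^2$. Multiplying Lemma~\ref{lem:step} by $L$ gives
\[
\frac\eta8\,g_t\le L(\Phi_t-\Phi_{t+1})+4\eta b^2+L\eta^2W_t .
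\]
Summing over $t$, with $L\Phi_1=f_0-f_*$, we obtain
\[
\frac1T\sum_{t=1}^Tg_t\le\frac{8(f_0-f_*)}{\eta T}+32b^2+8L\eta\Bigl(5\bar V+\frac{\sigma^2}{NK}+\frac{2L\eta\sigma^2}K\Bigr).
\]
With $L\eta=\sqrt{KN/T}$, this is (ii). \qed

\end{document}
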